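# When the Gauss-Newton Method Is Better Left Unmodified: Locating a Band-Limited Pulse by Least Squares

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Anyone who fits a non-linear regression by least squares runs two risks. The iteration may fail to converge, or it may converge to a false minimum of the sum of squares $Q$. Hartley (1961) met the first risk by minimizing $Q$ along each Gauss-Newton correction, and presented this modification as keeping the advantages of the original method. Against the second he recommended a preliminary grid search.

We ask whether the modification does give something up. The unmodified method is free to increase $Q$. Can it, for that very reason, find the absolute minimum among a great many false ones?

It can, in the problem of locating a periodic band-limited pulse of unknown height from an odd number $n$ of equally spaced observations, provided the height is refitted at each cycle (Section 2). With exact data $Q$ has $n-2$ false minima. Suppose the starting position is chosen at random in the $R$-th side lobe of the pulse. We prove the following.

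* With exact data or sufficiently small errors, the unmodified iteration converges to the absolute minimum from almost every start (Section 3).
* With exact data it takes on average $(n/\kappa)(\log R+O(1))$ cycles to reach a fixed neighborhood of that minimum, $\kappa$ being an absolute constant. It arrives within $N$ cycles with probability close to $1-\log R/\log N$, provided $R\le N$, $N\log^2N\le n/8$, and the relative errors are a power of $N$ smaller than $1/N$ (Section 4).
* With exact data the modified iteration stops at a false minimum within two cycles, except with probability $O(R^{-1/2})$. A similar bound holds with small errors (Section 5).

Section 6 treats normal errors and the estimation of a frequency. Earlier work, and the limits of these results, are discussed in Section 7. A reader who wishes to see the phenomenon before the proofs may turn to the example in Section 5.

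## 2. The Formulation of the Pulse Location Problem

Let $n\ge3$ be odd, and let $y_h$ be observed at $x=h$ for $h=1,\dots,n$. The regression function is

$$f(x;A,u)=A\,s(x-u),\qquad s(x)=\frac{\sin\pi x}{n\sin(\pi x/n)}=\frac1n\sum_{|j|<n/2}e^{2\pi ijx/n}. \tag{1}$$

The last form shows that $\sum_h s(h-u)s(h-u')=s(u-u')$. Put

$$G(u)=\sum_h y_hs(h-u),\qquad V=-s''(0)=\tfrac13\pi^2(1-n^{-2}).$$

Then

$$Q=\sum_h y_h^2-G(u)^2+(A-G(u))^2, \tag{2}$$

so the local minima of $Q$ correspond to the peaks of $|G|$. The Gauss-Newton corrections to $A$ and $u$ are

$$D_1=G(u)-A,\qquad D_2=G'(u)/(VA). \tag{3}$$

It is common to reset a linear parameter to its least squares value at each cycle (Barham and Drane 1972; Kaufman 1975). Here this means $A=G(u)$. By the *unmodified iteration* we mean the full step with this refitting:

$$u_{t+1}=T(u_t),\qquad T(u)=u+\frac{G'(u)}{V\,G(u)}. \tag{4}$$

Hartley's *modified iteration* moves to the minimum of $Q$ on the segment $(A+vD_1,\ u+vD_2)$, $0\le v\le1$. We allow it to be run with or without refitting.

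Choose scale and origin so that the true parameters are $A=1$, $u=0$. Then $G=s+\eta$, where $\eta$ is the trigonometric interpolant of the errors. Put $\delta=\max|\eta|$. Bernstein's inequality gives $|\eta^{(j)}|\le\pi^j\delta$.

Let $d(u)$ be the distance from $u$ to $n\mathbb Z$, and put $m(u)=(n/\pi)\sin(\pi u/n)$, so that $2d(u)/\pi\le|m(u)|\le d(u)$. For $0\le a\le1$, call any real $n$-periodic function $G=s+\eta$ *$a$-regular* if

$$|\eta^{(j)}(u)|\le\varepsilon_0\,(1+d(u))^{-1-a},\qquad 0\le j\le5, \tag{5}$$

where $\varepsilon_0$ is a small absolute constant.

A *start in the $R$-th lobe* means that $u_0$ is uniform on $(R,R+1)$, where $R$ is an integer with $1\le R<n/2$. Until Section 6 the data are fixed and probabilities refer to the start. The positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on the exponents $a$ and $\alpha$ but not on $n$, $R$ or the data.

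## 3. The Unmodified Iteration and the Absolute Minimum of Q

Far from the pulse, $T$ will be compared with

$$F(\phi)=\phi+(3/\pi)\cot\pi\phi,\qquad 0<\phi<1.$$

This is a decreasing map onto the real line. Denote its inverse by $\psi$.

**Lemma 1.** *Let $G$ be $a$-regular.*

(i) *The zeros of $G$ are simple. There is one, $z_k=k+O(\varepsilon_0d(k)^{-a})$, for each integer $k\notin n\mathbb Z$, and there are no others.*

(ii) *The main lobe $(z_{-1},z_1)$ contains an interval $J=(b_-,b_+)$ with $T(b_\pm)=b_\mp$. From every point of $J$ the iteration converges to the absolute maximum of $|G|$. The interval $J$ and the two flanks $(z_{-1},b_-)$, $(b_+,z_1)$ have lengths at least $c$.*

*Call the translates of $J$ by $n\mathbb Z$ traps. Call the translates of the flanks, and the side lobes $(z_k,z_{k+1})$, cells. Let $I_k$ be the cell corresponding to $(k,k+1)$, let $\phi\in(0,1)$ be the affine coordinate on it, and put $d_k=d(k+\frac12)$.*

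(iii) *On every cell*

$$T'\le-\tfrac32,\qquad |T''|\le CT'^2,\qquad |T'|\asymp1+(T(u)-u)^2.$$

*Each side lobe is mapped onto the real line. The left and right flanks are mapped onto $(b_+,\infty)$ and $(-\infty,b_-)$ respectively.*

(iv) *On a side lobe $I_k$, let $\phi=\psi_k(w)$ be the solution of $T=k+w$. Uniformly in $w$,*

$$\psi_k=\psi+O(d_k^{-a}),\qquad \psi_k'=\psi'\,(1+O(d_k^{-a})).$$

*Proof.* First let $\eta=0$, and write $T_0$ for $T$. Then

$$T_0(u)=u+\frac\pi V\Big(\cot\pi u-\frac1n\cot\frac{\pi u}n\Big). \tag{6}$$

On the side lobes $|n\sin(\pi u/n)|\ge3\sqrt3/2$. Hence $T_0'\le1-3(1-\frac4{27})=-\frac{14}9$ there.

On the main lobe, the partial fraction expansion of the cotangent gives

$$T_0(u)=-\frac1V\sum_{r\ge2}c_ru^{2r-1},\qquad c_r=\sum_{j\notin n\mathbb Z}j^{-2r}\in[2,\pi^2/3].$$

So $T_0(b)=-b$ for exactly one $b\in(0,1)$, and $c\le b\le1-c$. Moreover

$$|T_0(u)|\le|u|^3/b^2\quad(|u|\le b),\qquad T_0'(u)\le-3\quad(b\le|u|<1). \tag{7}$$

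The remaining assertions of (iii) for $T_0$ follow from its simple poles.

For general $\eta$ we have $\pi mG=\sin\pi u+\pi m\eta$. By (5) the last term and its first five derivatives are $O(\varepsilon_0(1+d)^{-a})$. This gives (i).

On a side lobe, pass to the coordinate $\phi$, divide $\pi mG$ by $\phi(1-\phi)$, and take the logarithmic derivative. This shows that $\phi(1-\phi)(T-k)$ differs from the corresponding function for $T_0$ by $O(\varepsilon_0d_k^{-a})$ in $C^2[0,1]$. Since $\phi^2(1-\phi)^2T_0'\le-c$, it follows that $T'=T_0'(1+O(\varepsilon_0))$, and (iii) holds on the side lobes.

On the main lobe, away from its ends, $T$ is within $O(\varepsilon_0)$ of $T_0$ in $C^2$. The repelling cycle $\{-b,b\}$ therefore persists as $\{b_-,b_+\}$. The preceding argument, with one pole in place of two, gives (iii) on the flanks.

Points of $J$ near its ends are pushed inwards. By (7), on the rest of $J$ we have $|T(u)|\le(1-c)|u|$, except in a small neighborhood of $0$ on which $T$ is a contraction. Thus all of $J$ converges to one fixed point. As $T'<1$ on the main lobe, this is the only stationary point of $G$ there. At this point $G\ge1-\varepsilon_0$, whereas $|G|<\frac12$ on the side lobes. This proves (ii).

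For (iv), note that $V=\pi^2/3+O(d_k^{-2})$ and that $m'/m=O(1/d_k)$ in $C^2(I_k)$. So $\phi(1-\phi)(T-k)$ is within $O(d_k^{-a})$ of $\phi(1-\phi)F$ in $C^2[0,1]$. Now $\operatorname{arccot}(T-k)$ is the argument of the plane vector $\phi(1-\phi)\,(T-k,\,1)$, whose length is bounded below. It is therefore within $O(d_k^{-a})$ of $\operatorname{arccot}F$ in $C^2$. By (iii), both are increasing maps of $[0,1]$ onto $[0,\pi]$ with derivatives bounded below. Their inverses are then within $O(d_k^{-a})$ in $C^1$, which is (iv). ∎

Let $\tau$ be the first $t$ for which $u_t$ lies in a trap. For $t<\tau$ let $I_{k_t}$ be the cell containing $u_t$. Let $\mathcal F_t$ record the cells or trap visited up to time $\min(t,\tau)$.

**Lemma 2.** *Let $G$ be $a$-regular and let $u_0$ be uniform on a cell. Given $\mathcal F_t$, with $t<\tau$, the coordinate $\phi$ of $u_t$ has a density $\rho_t$ whose logarithm has Lipschitz constant at most $C$. The conditional density of $u_{t+1}$ at the point $k_t+w$ of $T(I_{k_t})$ is $\asymp(1+w^2)^{-1}$.*

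*Proof.* Apart from endpoints, the image of a cell is a union of whole cells and traps. On passing to the next cell, a density $\rho$ becomes a multiple of $(\rho/|T'|)\circ T^{-1}$. If $\Lambda$ is the Lipschitz constant of $\log\rho$ in the variable $u$, then by (iii) the new constant is at most $\frac23\Lambda+C$. These constants are therefore bounded, and so $\rho_t\asymp1$. The last assertion now follows from (iii). ∎

The iterates thus make jumps with the tails of a Cauchy distribution.

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $\delta\le c/n$, then $Q$ has exactly $n-1$ local minima in each period, just one of them absolute. The unmodified iteration converges, modulo $n$, to the absolute minimum from every $u_0$ outside a closed set of measure zero.*

*Proof.* For small $c$ the function $G$ is $0$-regular. Since $T'<1$ on each of the $n-1$ lobes, each contains exactly one stationary point of $G$, namely its peak.

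The image of every cell contains a trap within distance $n+1$. By Lemma 2, $P(\tau>t)\le(1-c'n^{-2})^t$ for some $c'>0$. Hence almost every start reaches a trap. The set of starts that do so is open. ∎

## 4. The Number of Cycles Required

The bound just used gives only $E\tau=O(n^2)$. To find the true size of $\tau$ we construct an approximate martingale close to $\log d_{k_t}$.

The map $F \bmod 1$ has countably many branches, each onto $(0,1)$, with $|F'|\ge2$ and $|F''|\le CF'^2$. Its transfer operator is

$$\mathcal Pg(\phi)=\sum_j g(\psi(j+\phi))\,|\psi'(j+\phi)|.$$

For such maps it is known (Aaronson and Denker 2001, Section 1) that there are a positive invariant density $\rho_*$ and a number $\lambda<1$ with

$$\Big\|\mathcal P^rg-\rho_*\!\int g\Big\|_\infty\le C\lambda^r\|g\|_{\rm Lip}. \tag{8}$$

Here $\|g\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant.

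By the argument of Lemma 2 the functions $\log\mathcal P^r1$ are uniformly Lipschitz. Hence $\rho_*$ is Lipschitz, and the left side of (8) is also at most $C\|g\|_\infty$. Since $F(1-\phi)=1-F(\phi)$, we have $\rho_*(1-\phi)=\rho_*(\phi)$. Define

$$\kappa=3\rho_*(0),\qquad \Phi_k=\log|m(k+\tfrac12)|,\qquad \Delta_k(\phi)=\Phi_{k+\lfloor F(\phi)\rfloor}-\Phi_k.$$

**Lemma 3.** *Always $\|\Delta_k\|_1\le C\log(2+d_k)/d_k$. If $d=d_k\ge4$, then*

$$\|\Delta_{k+1}-\Delta_k\|_1\le C\frac{\log^2d}{d^2},\qquad \int\Delta_k\rho_*=-\frac\kappa n+O\Big(\frac{\log^2d}{d^2}\Big). \tag{9}$$

*Proof.* We use two elementary estimates for $d\ge4$. The first is

$$|\Phi_{k+j}-\Phi_k|\le\begin{cases}C|j|/d,&|j|\le d/2,\\ C\log|j|,&|j|>d/2.\end{cases} \tag{10}$$

The second is

$$\sum_{|j|>d/2}\frac{\log|j|}{j^2\,d_{k+j}}\le C\frac{\log^2d}{d^2}. \tag{11}$$

In (11) the terms with $d_{k+j}\ge d$ contribute $O(d^{-2}\log d)$. The others form blocks about the multiples of $n$. In the $r$-th nearest block $|j|\ge crd$, because $n\ge2d$, and in each block $\sum1/d_{k+j}\le C\log d$. Summing over $r$ gives (11).

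The set where $\lfloor F\rfloor=j$ has measure $O(1/(1+j^2))$. So (10) gives the bound on $\|\Delta_k\|_1$, which is immediate when $d_k<4$. On that set $|\Delta_{k+1}-\Delta_k|$ is at most $C|j|/d^2$ if $|j|\le d/2$, since $(\log|m|)''=-m^{-2}$. Otherwise it is at most $C/d+C/d_{k+j}$. With (11) this gives the first part of (9).

Let $q_j$ be the $\rho_*$-measure of the same set. By symmetry $q_j=q_{-j}$. From $|F'|=2+\frac13\pi^2(F-\phi)^2$ we get

$$q_j=\frac{\kappa}{\pi^2j^2}+O(|j|^{-3}).$$

With $x=k+\frac12$, put

$$H(w)=\log\Big|\frac{m(x+w)\,m(x-w)}{m(x)^2}\Big|=\log\Big|1-\frac{m(w)^2}{m(x)^2}\Big|.$$

Then $\int\Delta_k\rho_*=\sum_{j\ge1}q_jH(j)$.

For $w\le d/2$, the function $H/w^2$ is $O(d^{-2})$ and its derivative is $O(d^{-3})$. For $j>d/2$ we have $H(j)=O(\log j)$ and

$$\int_{j-1/2}^{j+1/2}|H(w)-H(j)|\,dw\le C/d_{k+j}+C/d_{k-j}.$$

By (11), therefore,

$$\sum_{j\ge1}q_jH(j)=\frac\kappa{\pi^2}\int_0^\infty\frac{H(w)}{w^2}\,dw+O\Big(\frac{\log^2d}{d^2}\Big).$$

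By Poisson's formula, the integral is $\pi$ times the normal derivative at $x$ of the harmonic extension of $\log|m|$ to the upper half plane that is bounded far from the axis. That extension is $\log|m(z)|-(\pi/n)\operatorname{Im}z$. Its first term is even in $\operatorname{Im}z$ and smooth at $x$. The integral therefore equals $-\pi^2/n$. ∎

The density $\rho_t$ need not be symmetric, so a single jump is biased. We remove the bias by a correction of the type introduced by Gordin (1969). Put

$$\chi_k(g)=\sum_{r\ge0}\int\Delta_k\Big(\mathcal P^rg-\rho_*\!\int g\Big).$$

Taking the geometric mean of the two bounds for the left side of (8), we obtain

$$|\chi_k(g)|\le C\|\Delta_k\|_1\big(\|g\|_\infty\|g\|_{\rm Lip}\big)^{1/2}. \tag{12}$$

The same bound holds for $\chi_{k'}-\chi_k$ with $\Delta_{k'}-\Delta_k$ in place of $\Delta_k$. For a density $\rho$ the series telescopes:

$$\chi_k(\mathcal P\rho)-\chi_k(\rho)=\int\Delta_k\rho_*-\int\Delta_k\rho. \tag{13}$$

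Define $Y_t=\Phi_{k_t}+\chi_{k_t}(\rho_t)$ for $t<\tau$, and $Y_t=0$ for $t\ge\tau$. For $t<\tau$ we have $Y_t=\log d_{k_t}+O(1)$.

**Lemma 4.** *Let $G$ be $a$-regular with $a>0$, and let $u_0$ be uniform on a cell $I_{k_0}$. For every stopping time $\nu\le\tau$,*

$$EY_\nu=\log d_{k_0}-\frac\kappa nE\nu+O(1). \tag{14}$$

*Proof.* Condition on $\mathcal F_t$ with $t<\tau$, and write $k$, $d$, $\rho$ for $k_t$, $d_{k_t}$, $\rho_t$. We first show that

$$E(Y_{t+1}-Y_t\mid\mathcal F_t)=-\kappa/n+O(d^{-1-a/3}). \tag{15}$$

For bounded $d$ this follows from Lemma 2, so let $d$ be large.

Let $p_j(\phi)$ be the density of landing in $I_{k+j}$ at coordinate $\phi$, and put $p^0_j(\phi)=\rho(\psi(j+\phi))\,|\psi'(j+\phi)|$. Both have Lipschitz norm $O(1/(1+j^2))$. The landing point is $k+j+\phi+O(d_{k+j}^{-a})$, and $\log|\psi'|$ is Lipschitz. So Lemma 1(iv) gives

$$\|p_j-p_j^0\|_\infty\le C\,\frac{d^{-a}+d_{k+j}^{-a}}{1+j^2}.$$

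When $I_{k+j}$ is a flank this bound holds trivially. Since $d_{k+j}^{-a}\le d^{-a}+d^{1-a}/d_{k+j}$, the estimates (10) and (11) yield

$$\sum_j\|p_j-p_j^0\|_\infty\le Cd^{-a},\qquad \sum_j\|p_j-p_j^0\|_\infty|\Phi_{k+j}-\Phi_k|\le Cd^{-1-a}\log^2d. \tag{16}$$

Let $p_{\rm tr}$ be the probability of landing in a trap. It is $O(d^{-2})$. The left side of (15) equals

$$\sum_j(\Phi_{k+j}-\Phi_k)\!\int p_j\;-\;p_{\rm tr}\Phi_k\;+\;\sum_j(\chi_{k+j}-\chi_k)(p_j)\;+\;\Big\{\chi_k\Big(\sum_jp_j\Big)-\chi_k(\rho)\Big\}.$$

We take the four terms in turn.

* By (16), the first is $\int\Delta_k\rho+O(d^{-1-a}\log^2d)$.
* The second is $O(d^{-2}\log d)$.
* The third is $O(d^{-2}\log^3d)$. For $|j|\le d/2$, use (12) and sum the first part of (9) over unit steps. For $|j|>d/2$, use (12), the bounds on $\|\Delta_k\|_1$ and $\|\Delta_{k+j}\|_1$, and (11).
* Since $\sum_jp^0_j=\mathcal P\rho$, the relations (12), (13) and (16) show that the fourth is $\int\Delta_k\rho_*-\int\Delta_k\rho+O(d^{-1-a/2}\log d)$.

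Adding these and using (9) proves (15).

It remains to sum the errors in (15). Put $\beta=a/4$ and $W_t=e^{-\beta Y_t}$, so that $0<W_t\le C$. When $d$ is large, there are at least $cd$ cells within distance $2d$ on which $Y_{t+1}\le Y_t-1$. By Lemma 2 one of them is reached with probability at least $c/d$.

Now $e^{-\beta x}\ge1-\beta x$ for all $x$, with an excess of at least $c$ when $x\le-1$. Hence, for $d$ at least some constant $d_*$,

$$E(W_{t+1}-W_t\mid\mathcal F_t)\ge W_t\big(c/d-Cd^{-1-a/3}\big)\ge c'd^{-1-a/4}.$$

From a cell with $d<d_*$, a trap is reached within two cycles with probability at least $c$. So the expected number of visits to such cells is bounded. Since $W_t$ is bounded, it follows that

$$E\sum_{t<\tau}d_{k_t}^{-1-a/4}\le C.$$

For fixed $n$, the sequence $Y_t$ is bounded and $E\tau<\infty$. We may therefore sum (15) over $t<\nu$, which gives (14). ∎

Taking $\nu=\tau$, and then averaging over the cells, we obtain the mean number of cycles.

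**Theorem 2.** *With exact data and a start in the $R$-th lobe,*

$$E\tau=\frac n\kappa\,\big(\log R+O(1)\big).$$

*With exact data and a start uniform over a whole period, $E\tau=(n/\kappa)(\log n+O(1))$.*

By (7), convergence after time $\tau$ is cubic. The mean is dominated by long excursions, and the typical number of cycles can be far smaller. The next result also allows errors much larger than those of Theorem 1.

**Theorem 3.** *Fix $0<\alpha\le1$, and let $N$ be an integer exceeding a constant that depends only on $\alpha$. Suppose that*

$$R\le N,\qquad N\log^2N\le n/8,\qquad \delta\le N^{-1-\alpha}.$$

*Then, for a start in the $R$-th lobe,*

$$P(\tau\le N)=1-\frac{\log R}{\log N}+O\Big(\frac{\log\log N}{\log N}\Big). \tag{17}$$

*On the event $\tau\le N$ the unmodified iteration converges to the absolute minimum of $Q$.*

*Proof.* Put $L=N\log^2N$. Let $\omega$ be a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For large $N$ the function

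$$\tilde G=s+\omega(d(u)/L)\,\eta$$

is $(\alpha/2)$-regular. It agrees with $G$ where $d(u)\le2L$, and in particular it defines the traps. Both $|G|$ and $|\tilde G|$ are below $\frac12$ on the side lobes, so they have the same absolute maximum.

We work first with $\tilde G$ and with $u_0$ uniform on $I_R$. The endpoints of $I_R$ are within $O(\delta R)$ of $R$ and $R+1$, so this change of start alters probabilities by $O(N^{-\alpha})$.

For $R+1\le M\le L$, let $\nu$ be the first time at which a trap, or a cell with $d_k>M$, is reached. Each cycle has probability at least $c/M$ of reaching such a cell, so $E\nu\le CM$. For $x\ge2$, each cycle has probability at most $C/(xM)$ of reaching a cell with $d_k>xM$. Hence $P(\nu<\tau,\ d_{k_\nu}>xM)\le C/x$, and so

$$EY_\nu=P(\nu<\tau)\log M+O(1).$$

Since $E\nu/n=O(1)$, Lemma 4 gives

$$P(\nu<\tau)=\frac{\log R+O(1)}{\log M}. \tag{18}$$

For the lower bound in (17) take $M=N/\log N$. If $M<R+1$ the bound is trivial. Otherwise

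$$P(\tau\le N)\ge1-P(\nu<\tau)-E\nu/N,$$

and (18) applies.

For the upper bound take $M=L$. If a cell with $d_k>L$ is reached within $N$ cycles and before $\tau$, then the sum of $\min(|k_{t+1}-k_t|,L)$ over these cycles is at least $L/2$. By Lemma 2 this sum has mean $O(N\log L)$. The event therefore has probability $O(1/\log N)$. Thus

$$P(\tau\le N)\le P(\nu=\tau)+O(1/\log N),$$

and (18) applies again.

Outside the same event, the iterations for $G$ and $\tilde G$ coincide up to time $\min(N,\tau)$. This proves (17) for $G$. The last assertion is Lemma 1(ii). ∎

## 5. The Modified Iteration and a Numerical Illustration

**Theorem 4.** *Start the modified iteration at $(G(u_0),u_0)$, with $u_0$ in the $R$-th lobe. With or without refitting, it stops at a false minimum after at most two cycles, except with probability $O\big((1/R+\delta R)^{1/2}\big)$.*

*Proof.* We may suppose that $\epsilon=1/R+\delta R$ is small. The proof of Lemma 1(iii) is local, and it applies to the lobes with $R/4\le d_k\le2R$. On these lobes

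$$|G(u)|=\frac{|\sin\pi u|+O(\epsilon)}{\pi|m(u)|}, \tag{19}$$

and $|m|$ changes by a factor $1+O(\epsilon)$ across three consecutive lobes.

The density of $T(u_0)$ at $R+w$ is $O(1/(1+w^2))$. So for any fixed $C_1$, outside an event of probability $O(\epsilon^{1/2})$,

$$|T(u_0)-u_0|\le R/2,\qquad |\sin\pi T(u_0)|\le1-C_1\epsilon. \tag{20}$$

In the first cycle $D_1=0$. By (2), this cycle maximizes $\operatorname{sign}(G(u_0))\,G$ on the segment from $u_0$ to $T(u_0)$. On the starting lobe $T$ is decreasing and fixes the peak. So, almost surely, that peak is interior to the segment.

If the maximum were at the far end, that end would lie in a later lobe of the same sign. The segment would then contain the peak of the lobe two places earlier. By (19) and (20) that peak is higher, provided $C_1$ is large enough.

The maximum is therefore interior, and it is the peak of a side lobe. There $D_2=0$. The next cycle, or the refitting, sets $A=G(u)$, and after that both corrections vanish. ∎

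With exact data and a start uniform over a period, the modified iteration thus finds the absolute minimum with probability $O(n^{-1/2})$. The unmodified iteration finds it with probability one.

The contrast is already visible for $n=3$ and exact data. In the variable $\theta=2\pi u/3$ the iteration (4) is

$$\theta\mapsto\theta-\frac{3\sin\theta}{1+2\cos\theta}.$$

Starting from $\theta=3$, the modified iteration stops at $\theta=\pi$, where $Q=8/9$. The unmodified iteration climbs for two cycles and then descends to the solution $\theta=2\pi$.

TABLE 1. *Unmodified iteration for $n=3$*

| Cycle | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\theta$ | 3.000 | 3.432 | 2.494 | 5.531 | 6.364 | 6.283 |
| $Q$ | .893 | .907 | .961 | .327 | .004 | .000 |

The overshoot is the same for every $n$. From $\pi ms=\sin\pi u$ we obtain

$$s''+2(m'/m)s'+3Vs=0,$$

so $T_0'=-2$ at every false minimum. If each correction is multiplied by a fixed $v>0$, this derivative becomes $1-3v$. Any damping with $v<\frac23$ therefore makes all the false minima attract.

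## 6. Normal Errors and the Estimation of a Frequency

Let the errors be independent and normal, and let $S$ be the ratio of the true height to their standard deviation. Each $\eta(u)$ is then normal with variance $S^{-2}$. By Bernstein's inequality, $\delta$ is at most twice the largest value of $|\eta|$ on a grid of $4n$ points. Hence

$$\delta\le4S^{-1}\sqrt{\log n} \tag{21}$$

with probability at least $1-8/n$.

Suppose that $S=n^\gamma$ and $R=\lfloor n^{\gamma_0}\rfloor$, with $0<\gamma_0<\gamma\le1$, and let $n\to\infty$. Apply Theorem 3 with $N=\lfloor n^{\gamma'}\rfloor$ and $\gamma'$ just below $\gamma$. The unmodified iteration converges to the least squares estimate with probability at least $1-\gamma_0/\gamma-o(1)$. By Theorem 4, the corresponding probability for the modified iteration tends to zero.

Now consider a complex sinusoid $Be^{2\pi iux/n}$, with $B$ an unknown complex number, observed at the integers $|x|<n/2$. Put

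$$Z(u)=n^{-1}\sum_xy_xe^{-2\pi iux/n}.$$

The refitted amplitude is $B=Z(u)$. The three columns of the real Jacobian are orthogonal, and the Gauss-Newton step is (4) with $|Z|$ in place of $G$. Normalize so that $Z=s+\zeta$, and put $\delta=\max|\zeta|$. For exact data the iteration is $T_0$ itself, so Theorems 1 and 2 apply. With errors we have the following.

**Theorem 5.** *For the complex sinusoid, Theorem 3 holds with the condition on $\delta$ replaced by $\delta\le N^{-7}$.*

*Proof.* Put $r=1/(N\log N)$. Take a smooth $n$-periodic function $\omega_1$ that vanishes within $r/2$ of the zeros of $s$, equals $1$ at distance $r$ or more from them, and has $|\omega_1^{(j)}|\le Cr^{-j}$. Define

$$\tilde G=s+\omega(d(u)/L)\,\omega_1\,s\,\big(|1+\zeta/s|-1\big).$$

Where the cutoffs do not vanish, $|s|\ge cr/L$ and $|s^{(j)}|\le Cr^{-j}|s|$. So $|\zeta/s|<\frac12$ there, and $\tilde G-s$ and its first five derivatives are $O(\delta r^{-5})$. As $\delta r^{-5}L^{3/2}\to0$, the function $\tilde G$ is $\frac12$-regular for large $N$.

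We have $|\tilde G|=|Z|$ wherever both cutoffs equal $1$, and this includes the traps. The proof of Theorem 3 now applies, once we discard the orbits that come within $r$ of a zero of $s$ during the first $N$ cycles. By Lemma 2 these have probability $O(Nr)=O(1/\log N)$. ∎

For a fixed amplitude and independent normal errors of fixed variance, the argument for (21) gives $\delta=O(\sqrt{\log n/n})$ with probability tending to one. We may then take $N=\lfloor n^{1/15}\rfloor$. A random start $R$ Fourier frequencies away from the truth leads to the least squares frequency with probability at least

$$1-15\log R/\log n-o(1).$$

This tends to one whenever $R=n^{o(1)}$.

## 7. Some Comparisons with Earlier Work

It is known that the full Gauss-Newton step is repelled by minima at which the residual curvature is large. Bock (1987) argued that such minima are statistically unstable, and Messerer, Baumgärtner and Diehl (2021) regard the repulsion as desirable. This is the closest earlier work known to us. It is local, and it does not say where a repelled iterate goes. Theorems 1 to 3 supply the destination and the time taken in the present problem.

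For sinusoids, Rice and Rosenblatt (1988) stressed that an iterative least squares search should begin closer to the truth than the spacing of the local minima. Valin, Smith, Montgomery and Terriberry (2010) report a region of convergence of about one Fourier frequency for their linearized algorithm. Theorem 5 shows that the full step with refitting can succeed from an unbounded number of Fourier frequencies away, with errors of fixed variance. Special-purpose methods such as that of Quinn and Fernandes (1991) also tolerate poor starts, and a fast Fourier transform carries out Hartley's grid search cheaply. We make no claim that (4) should replace them.

The mechanism of Theorem 1 resembles that found by Barna (1956) for Newton's method on polynomials with real roots, although there every root attracts. Kong and Tao (2020) showed that long deterministic gradient steps can act like noise. The logarithmic form of (17) is familiar for the planar random walk (Erdős and Taylor 1960).

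Refitting the height is essential to our proof of global convergence. If both corrections (3) are applied without refitting, the iteration is

$$(A,u)\mapsto\big(G(u),\ u+G'(u)/(VA)\big),$$

and we can prove only a conditional statement: *if $\delta\le c/n$, then for almost every start, convergence implies convergence to the absolute minimum.*

To see this, note that a limit must satisfy $A=G(u)$ and $G'(u)=0$. Since the zeros of $G$ are simple, it is one of the local minima of $Q$. At a false minimum the derivative of the map has eigenvalues $0$ and $T'(u)\le-\frac32$. By the stable manifold theorem for maps that need not be invertible (Hirsch, Pugh and Shub 1977, Section 5), the orbits that remain near such a point lie on a curve. The Jacobian determinant $G'^2/(VA^2)$ is non-zero almost everywhere, so all preimages of that curve have measure zero. Whether this two-variable iteration converges from almost every start is left open.
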